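# Minimax Gradient Estimation for Regression Functions with Unknown Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately the gradient of a discontinuous regression function can be estimated. The design is random in the unit cube of dimension $d\ge2$, with an unknown density bounded above and away from zero, and the errors are sub-Gaussian. The regression function is the sum of a function whose gradient has Hölder smoothness $s$ and a bounded piecewise constant function. The edges of the latter have total surface area at most $J\ge1$ and are otherwise arbitrary. For $1\le p\le\infty$, the minimax $L_p$ risk is, up to logarithmic factors, the smaller of one and
$$n^{-\frac{s}{2s+2+d}}+\big(Jn^{-1/d}\big)^{\frac{s}{s+1}}+\big(J^2n^{-1/d}\big)^{\frac{s+d/p}{s+2d}}.$$
The upper bound is attained by local polynomial fits with an $\ell_1$ penalty on difference quotients. They use $s$ and the constants of the model, but not $J$. No linear smoother is uniformly consistent. For fixed $J$ and $s>d$, the gradient can be estimated in $L_2$ polynomially faster than the regression function itself.

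**Keywords:** derivative estimation, difference quotients, finite perimeter, minimax rates, random design

## 1. Introduction

We first review earlier work. We then introduce the model, state the main result, and show why linear smoothing fails.

### 1.1. Previous work and the state of the art

Difference quotients offer a direct route from noisy observations to derivatives. For equispaced designs this route was developed by Müller et al. (1987), Charnigo et al. (2011), De Brabanter et al. (2013) and Dai et al. (2016). Wang et al. (2019) treated heavy-tailed errors, and Liu and De Brabanter (2020) treated random designs.

Liu and De Brabanter argue that direct methods matter most when the regression function is itself hard to estimate. Their theory, like that of their predecessors, assumes a smooth regression function. In that setting the optimal rates are known (Stone, 1982), and the derivative is always harder to estimate than the function. This leaves the motivating question open: how well can one estimate a smooth derivative of a function that is not smooth?

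We study this question for functions with jumps. Jump regression is surveyed by Qiu (2005) and Gijbels (2008). In one dimension, Pein (2021) fits a smooth plus piecewise constant model by combining kernel smoothing with the fused lasso, in order to recover the change points and the function. His method is the closest in form to ours. In higher dimensions, Korostelev and Tsybakov (1993) give minimax rates for images and their boundaries under regularity conditions on the boundaries.

The model of Mumford and Shah (1989) restricts only the total size of the edges. Caroccia et al. (2020) study the consistency of its discretizations on random samples. Convex alternatives include total variation denoising (Rudin et al., 1992) and its variant with an additional smoother component (Chambolle and Lions, 1997). On lattices, total variation denoising has $L_2$ error $n^{-1/(2d)}$ up to logarithms (Hütter and Rigollet, 2016; Sadhanala et al., 2016). These rates concern the function or its boundaries. We know of no earlier minimax rate for the gradient when only the size of the edge set is restricted.

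Our proofs adapt several known ideas. Testing an optimality condition against a truncation comes from elliptic equations with measure data (Boccardo and Gallouët, 1989). The comparison of bandwidths is a variant of Lepski's method (Lepski et al., 1997). The lower bound uses the duality between moment matching and polynomial approximation (Lepski et al., 1999; Cai and Low, 2011). It also builds on the fact that sparse mean shifts can conceal a location parameter (Cai and Jin, 2010; Kotekal and Gao, 2024).

Section 2 constructs the estimator and bounds its risk. Section 3 gives the lower bound and its consequences, and Section 4 concludes. All proofs are in the appendices.

### 1.2. Smooth regression vs. regression with edges

Let $\Omega=(0,1)^d$ with $d\ge2$. We observe independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$$Y_i=m(X_i)+e_i,\qquad i=1,\dots,n.$$
Fix $L>0$, $\sigma>0$ and $0<f_-\le1\le f_+$. We make two assumptions throughout.

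- **Assumption 1.** $X$ has a density $f$ on $\Omega$ with $f_-\le f\le f_+$.
- **Assumption 2.** $\mathbf E[\exp(te)\mid X]\le\exp(\sigma^2t^2/2)$ for all real $t$.

The density need not be continuous, and the error law may depend on $X$. On $\mathbb R^d$, $|\cdot|$ denotes the maximum norm.

For $s>0$ put $r=\lceil s\rceil$. Let $\mathcal G(s)$ consist of the functions $g$ whose partial derivatives of orders $0,\dots,r$ are bounded by $L$, with
$$|\partial^\alpha g(x)-\partial^\alpha g(y)|\le L|x-y|^{s+1-r}\quad\text{for all }\alpha\text{ of order }r.$$

A piecewise constant function is $u=\sum_ku_k1_{E_k}$, where $(E_k)$ is a countable measurable partition of $\Omega$. Its *edge measure* is
$$\mu(A)=\tfrac12\sum_k\operatorname{Per}(E_k;A\cap\Omega),$$
where Per is the perimeter measure (Ambrosio et al., 2000, Sections 3.3 and 4.4). For pieces with piecewise smooth boundaries, $\mu(A)$ is the area of the interfaces in $A$. Our class is
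$$\mathcal M(s,J)=\{m=g+u:\ g\in\mathcal G(s),\ |u|\le L,\ \mu(\Omega)\le J\},\qquad J\ge1.$$
There is no condition on the number, shape or separation of the pieces, and no lower bound on the jumps. The bound $J$ may depend on $n$.

The target is $\nabla g$, the approximate gradient of $m$. It is identified. Indeed, if $g+u=g'+u'$, then $g-g'$ is constant on each piece of a countable partition, so its gradient vanishes almost everywhere. For $1\le p\le\infty$ define
$$\mathcal R_n=\inf_{\hat\gamma}\,\sup\,\mathbf E\|\hat\gamma-\nabla g\|_{L_p(\Omega)},$$
with the supremum over $m\in\mathcal M(s,J)$ and all laws satisfying the two assumptions. Put
$$\Phi_n(t)=\min\Big\{1,\ n^{-\frac{s}{2s+2+d}}+(Jt)^{\frac{s}{s+1}}+(J^2t)^{\frac{s+d/p}{s+2d}}\Big\}$$
and
$$\varrho=\Big(\frac{\log n}{n}\Big)^{1/d},\qquad\lambda_-=\frac{\varrho}{\log n},\qquad\lambda_+=\begin{cases}\varrho\log n,&d=2,\\ \varrho,&d\ge3.\end{cases}$$

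Our main result, given by Theorems 2 and 3, is that for all $n\ge n_0$ and $J\ge1$,
$$c\,\Phi_n(\lambda_-)\le\mathcal R_n\le C\,\Phi_n(\lambda_+).\tag{1}$$
Positive constants such as $c,C,n_0$ may change from line to line. They depend only on $d,s,L,\sigma,f_\pm$ and, in bounds on $L_p$ risks, on $p$. We always assume $n\ge n_0$.

### 1.3. Linear smoothers

Call an estimator linear if $\hat\gamma(x)=\sum_iw_i(x)Y_i$, with weights that may depend on the design but not on the responses. For fixed tuning parameters, this includes local polynomial regression, smoothing splines and linearly smoothed difference quotients.

**Proposition 1** *Every linear estimator has maximal $L_p$ risk at least $L/2$ over $\mathcal M(s,1)$.*

Proof: see Appendix A. ■

## 2. Gradient estimation

### 2.1. Approach based on penalized difference quotients

Let $\rho$ be the smallest number of the form $2^{-j}$ with $n\rho^d\ge16f_-^{-1}\log n$. Divide the unit cube into dyadic cubes $b$ of side $\rho$, called *pixels*, with centers $x_b$. Let $Z_b$ be the mean response in $b$, or zero if $b$ is empty. Write
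$$\bar m_b=\mathbf E[m(X)\mid X\in b],\qquad\xi_b=Z_b-\bar m_b.$$

A *window* $I$ is a half-open dyadic cube of side $h\in[\rho,1]$. It contains $N=(h/\rho)^d$ pixels, and its *edge density* is
$$\kappa_I=\mu(I)/h^d.$$
For functions on these pixels let $\langle v,w\rangle=N^{-1}\sum_bv_bw_b$, $\|w\|^2=\langle w,w\rangle$ and $\|w\|_1=\langle|w|,1\rangle$. Functions on $I$ are evaluated at the pixel centers.

A *link* is a pair of pixels in $I$ sharing a face, oriented in the positive coordinate direction. The difference quotients and total variation of $w$ are
$$(\Delta w)_{bb'}=\frac{w_{b'}-w_b}{\rho},\qquad\mathrm{TV}(w)=\frac1N\sum_{\text{links}}|(\Delta w)_{bb'}|.$$

Let $\mathcal P$ be the polynomials of degree at most $r$. On each window we compute
$$(\hat P_I,\hat v_I)\in\operatorname*{arg\,min}_{P\in\mathcal P,\ v\in\mathbb R^N}\ \tfrac12\|Z-P-v\|^2+\lambda\,\mathrm{TV}(v),\tag{2}$$
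and estimate the gradient by $\nabla\hat P_I$. The penalty is the $\ell_1$ distance between the difference quotients of the fit $P+v$ and those of $P$. Problem (2) can be written as a convex quadratic program that is bounded below, so it has a solution. We take the one whose coefficient vector has least Euclidean norm.

The first lemma transfers the edges to the pixel grid, and the second controls the noise.

**Lemma 1** *There are numbers $\tilde u_b$ such that, in every window $I$, at most $CN\rho\kappa_I$ links have $\Delta\tilde u\ne0$, and $\delta_b=\bar m_b-g(x_b)-\tilde u_b$ satisfies $\|\delta\|_1\le C\rho(1+\kappa_I)$.*

Proof: see Appendix B. ■

**Lemma 2** *There is an event $\mathcal E$ of probability at least $1-2/n$ on which, for every window and every $w$ with $\langle w,1\rangle=0$,*
$$|\langle\xi,w\rangle|\le C\lambda_+\mathrm{TV}(w).$$
*If $\nu_I$ is the norm of the orthogonal projection of $\xi$ onto $\mathcal P$ in the window $I$, then*
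$$\mathbf P(\mathcal E\cap\{\nu_I>t\})\le C\exp(-cnh^dt^2),\qquad t>0.$$

Proof: see Appendix C. ■

### 2.2. Properties of the local estimator

The usual analysis of (2) compares the minimizer with the truth. It charges $\lambda\mathrm{TV}(\tilde u)$, which grows with the heights of the jumps. The next inequality replaces those heights by a level $M$ that we are free to choose.

**Lemma 3** *Suppose that $Z-\hat P_I=\tilde u+a-G+\zeta$ on the pixels of $I$, where $a$ is constant and $|\Delta G|\le\Theta$ on every link. For each $M>0$ there is a $w$ with $\langle w,1\rangle=0$ and $\max_b|w_b|\le M$ such that*
$$\|w\|^2+\lambda\mathrm{TV}(w-G)\le\langle\zeta,w\rangle+\lambda\inf_{P\in\mathcal P}\mathrm{TV}(G-P)+4d\lambda\Theta\pi+C\lambda\kappa_I(M+\rho\Theta),$$
*where $\pi$ is the fraction of pixels with $|w_b|=M$.*

Proof: see Appendix D. ■

Choosing $M$ in terms of the gradient error itself gives a local bound for every configuration of edges.

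**Theorem 1** *There are constants $K_0$ and $C_*\ge L$ with the following property. Let $\lambda=K_0\lambda_+$. On $\mathcal E$, every window with $h^{s+1}\ge\lambda$ and $\lambda\kappa_I^2\le1$ satisfies*
$$\sup_{I}|\nabla\hat P_I-\nabla g|\le C_*\Big(h^s+\frac{\nu_I}{h}+\frac{\lambda\kappa_I}{h}+\lambda\kappa_I^2\Big).\tag{3}$$

Proof: see Appendix E. ■

The first two terms are the familiar bias and stochastic error of local polynomial regression. The edges enter only through their area in the window. The bound also holds at points on the edges.

### 2.3. Bandwidth selection

Where edges are concentrated, a larger window is needed to dilute them. We therefore move from large windows to small ones and limit the change allowed at each step.

Take $\lambda=K_0\lambda_+$. Let $j_*$ be the largest integer with
$$2^{-j_*}\ge\max\{n^{-1/(2s+2+d)},\ \lambda^{1/(s+1)}\},$$
and let $I_j(x)$ be the window of side $2^{-j}$ containing $x$. Put $\varepsilon_j=5C_*2^{-js}$ and $\hat\gamma_0=0$. For $j=1,\dots,j_*$, let $\hat\gamma_j(x)$ be the coordinatewise projection of $\nabla\hat P_{I_j(x)}(x)$ onto the box
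$$\{y\in\mathbb R^d:\ |y-\hat\gamma_{j-1}(x)|\le\varepsilon_{j-1}\}.\tag{4}$$
The final estimator is $\hat\gamma=\hat\gamma_{j_*}$. It depends on neither $J$ nor $p$, and it requires no estimate of the design density.

**Theorem 2** *Let $d\ge2$, $s>0$, $1\le p\le\infty$ and $J\ge1$. Under Assumptions 1 and 2, for every $m=g+u\in\mathcal M(s,J)$,*
$$\mathbf E\|\hat\gamma-\nabla g\|_{L_p}\le C\,\Phi_n(\lambda_+).$$

Proof: see Appendix F. ■

## 3. Optimal rates of convergence

### 3.1. Concealing a gradient with edges

The lower bound uses edges at two scales. We describe the idea first, ignoring logarithms. Suppose that edge density $\kappa$ is available in some region.

Half of it builds walls at spacing $1/\kappa$. Subtracting a constant in each resulting cell reduces a slope $\theta$ to a sawtooth of height $\theta/\kappa$. The other half surrounds random grains of diameter $n^{-1/d}$. These cover a fraction $\kappa n^{-1/d}$ of the region, and with suitable random heights they can imitate a signal of that size. A slope of order $\kappa^2n^{-1/d}$ is therefore invisible, in agreement with the last term of (3).

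For the precise statement, let $S=[-\varrho/2,\varrho/2]^d$. For a smooth function $g_0$ on $\mathbb R^d$, put
$$g(x)=\varrho^{-d}\int_{x+S}g_0(y)\,dy.\tag{5}$$

**Proposition 2** *There is a constant $c_1>0$ with the following property. Let $W=[0,H)^d$, $H\le1$, be divided into equal cubes $Q$ of side $\ell\ge\varrho$, whose boundaries within $\Omega$ have total area at most $J/2$. Suppose that $g$ in (5) belongs to $\mathcal G(s)$ and vanishes on $\Omega\setminus W$. Suppose also that there are numbers $|a_Q|\le L/2$ with $|g_0-a_Q|\le\omega$ on $Q+S$, where*
$$\omega\le\varrho^{1/2},\qquad\omega H^d\le c_1J\lambda_-.$$
*Then, for the uniform design and independent $N(0,\sigma^2)$ errors, every estimator has maximal $L_p$ risk at least $\|\nabla g\|_{L_p}/8$ over $\mathcal M(s,J)$.*

Proof: see Appendix G. ■

Spreading grains over the whole cube produces the second term of $\Phi_n$. Concentrating walls and grains in one small cube produces the third.

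**Theorem 3** *Let $d\ge2$, $s>0$, $1\le p\le\infty$ and $J\ge1$. Then $\mathcal R_n\ge c\,\Phi_n(\lambda_-)$. This holds even if the design is known to be uniform and the errors are known to be $N(0,\sigma^2)$.*

Proof: see Appendix H. ■

### 3.2. The gradient vs. the regression function

The three regimes occur even when the edge area does not grow with $n$. The following is immediate from (1).

**Corollary 1** *For fixed $J\ge1$, $\mathcal R_n$ equals $n^{-\alpha}$ up to logarithmic factors, where*
$$\alpha=\min\Big\{\frac{s}{2s+2+d},\ \frac{s}{d(s+1)},\ \frac{s+d/p}{d(s+2d)}\Big\}.$$
*If the first entry is strictly the smallest, then $\mathcal R_n\asymp n^{-s/(2s+2+d)}$, with no logarithmic factor.*

For example, take $d=p=2$. If $s<2$, arbitrary edges of bounded total length leave Stone's rate unchanged. If $s>2$, the exponent drops to $(s+1)/(2s+8)$. The middle entry is strictly the smallest when, for instance, $d=6$ and $s=p=1$.

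**Corollary 2** *Fix $J\ge1$. Every estimator of $m$ has maximal $L_p$ risk at least $cn^{-1/(dp)}$ over $\mathcal M(s,J)$. Consequently:*

1. *If $s>d$, the minimax $L_2$ risk for the gradient is smaller than that for $m$ by a power of $n$.*
2. *For every $s>0$, no estimator of $m$ is uniformly consistent in $L_\infty$, whereas the gradient has minimax $L_\infty$ risk $n^{-s/(d(s+2d))}$ up to logarithmic factors.*

Proof: see Appendix I. ■

### 3.3. Limits of simultaneous tuning

Our estimator adapts to $J$ when $s$ is given. In general, no estimator can adapt to both, even with a logarithmic loss.

**Proposition 3** *Let $d=2$ and $p=\infty$. The minimax risks over $\mathcal M(1,1)$ and over $\mathcal M(3,n^{1/8})$ are both at most $Cn^{-1/10}\log n$. Nevertheless, every estimator has maximal risk at least $cn^{-3/32}$ over one of these classes.*

Proof: see Appendix J. ■

## 4. Conclusions

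We obtained the minimax rate, up to logarithmic factors, for a smooth gradient in the presence of bounded jumps restricted only in their total area. The result gives a precise setting for the idea that motivates direct derivative estimation: a derivative can be recovered more accurately than the function to which it belongs. In this setting a nonlinear method is necessary, and local convex programs suffice.

The exact logarithmic factors in the two edge regimes remain open, since $\lambda_+/\lambda_-$ equals $\log n$ for $d\ge3$ and $\log^2n$ for $d=2$. The tuning constants come from the proofs and have not been calibrated numerically. Unbounded jumps and heavy-tailed errors are not covered.

## Appendix A. Proof of Proposition 1

For $0<t<1$ let $m_t(x)=L1\{x_1>t\}$, and let $m(x)=Lx_1=\int_0^1m_t(x)\,dt$. All these functions belong to $\mathcal M(s,1)$. The target is zero for $m_t$ and $(L,0,\dots,0)$ for $m$.

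Generate all the data sets from the same design and errors. By linearity, the corresponding estimates satisfy $\hat\gamma^{m}=\int_0^1\hat\gamma^{m_t}dt$. Hence
$$L\le\|\hat\gamma^m-\nabla m\|_{L_p}+\int_0^1\|\hat\gamma^{m_t}\|_{L_p}dt.$$
Taking expectations proves the claim.

## Appendix B. Proof of Lemma 1

Let $B$ be the interior of a pixel or of the union of two linked pixels. Let $p_k$ be the fraction of its volume occupied by $E_k$. The Poincaré inequality for functions of bounded variation (Ambrosio et al., 2000, Theorem 3.44), after scaling, gives
$$2p_k(1-p_k)\operatorname{vol}(B)=\int_B|1_{E_k}-p_k|\le C\rho\operatorname{Per}(E_k;B).$$
Summing over $k$ yields
$$1-\max_kp_k\le\sum_kp_k(1-p_k)\le C\rho^{1-d}\mu(B).\tag{6}$$

Let $E_{k(b)}$ be a piece with the largest share of pixel $b$, and set $\tilde u_b=u_{k(b)}$. Suppose that linked pixels have $k(b)\ne k(b')$. Then every piece occupies at most half of at least one of the two pixels. Thus $\max_kp_k\le3/4$ in their union $B$, and (6) gives $\mu(B)\ge c\rho^{d-1}$. Each point lies in at most $2d$ such unions. The number of these links in $I$ is therefore at most $C\rho^{1-d}\mu(I)=CN\rho\kappa_I$.

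Assumption 1, the bound $|u|\le L$ and (6) also give
$$|\delta_b|\le dL\rho+2L(f_+/f_-)\,C\rho^{1-d}\mu(b).$$
Averaging over the pixels of $I$ completes the proof.

## Appendix C. Proof of Lemma 2

We first record a discrete Poincaré inequality. Let $A_t$ average a function over each dyadic cube of side $t$, for $\rho\le t\le h$. Then
$$\|w-A_tw\|_1\le t\,\mathrm{TV}(w).\tag{7}$$
To see this, choose two independent uniform pixels in such a cube and join them by changing one coordinate at a time. Each leg lies on a line that is uniform among the $(t/\rho)^{d-1}$ lines in its direction. The expected absolute difference of the two values is thus at most $(t/\rho)^{1-d}\rho\sum|\Delta w|$, where the sum is over the links in the cube. Apply Jensen's inequality, multiply by $(t/\rho)^d/N$, and sum over the cubes to obtain (7).

There are at most $n$ pixels. By Chernoff's bound and the choice of $\rho$, with probability at least $1-1/n$ each contains at least $f_-n\rho^d/2$ observations. Condition on an assignment of observations to pixels with this property. The variables $Y_i-\bar m_b$, for $X_i\in b$, are then independent and centered. By Assumption 2 and Hoeffding's lemma they are sub-Gaussian with variance proxy $\sigma^2+4L^2$. So the $\xi_b$ are independent with proxy $C/(n\rho^d)$, and for fixed $\phi$ on a window of side $h$,
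$$\langle\xi,\phi\rangle\text{ is sub-Gaussian with proxy }C\|\phi\|^2/(nh^d).\tag{8}$$

There are at most $2n$ windows. By (8) and a union bound, with conditional probability at least $1-1/n$ the average of $\xi$ over every window of side $t$ is at most $C(\rho/t)^{d/2}$ in absolute value. Let $\mathcal E$ be the intersection of this event with the event on the counts.

On $\mathcal E$, for $\langle w,1\rangle=0$, sum over dyadic $t$ with $2\rho\le t\le h$ to get
$$|\langle\xi,w\rangle|=\Big|\sum_t\langle A_{t/2}\xi,\,w-A_tw\rangle\Big|\le C\rho\sum_t(\rho/t)^{d/2-1}\,\mathrm{TV}(w).$$
The last sum is bounded for $d\ge3$ and is $O(\log n)$ for $d=2$. Since $\rho\asymp\varrho$, the first claim follows. The second follows by applying (8) to an orthonormal basis of $\mathcal P$ restricted to the pixels.

## Appendix D. Proof of Lemma 3

Drop the subscript $I$. For functions on links write $[z,z']=N^{-1}\sum zz'$. The optimality condition for $v$ in (2) provides a function $z$ on the links with $|z|\le1$ and $z\,\Delta\hat v=|\Delta\hat v|$, such that
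$$\langle Z-\hat P-\hat v,w\rangle=\lambda[z,\Delta w]\quad\text{for every }w.\tag{9}$$
By optimality in $P$, the left side vanishes for polynomials. Hence $[z,\Delta P]=0$ for all $P\in\mathcal P$, and
$$|[z,\Delta G]|\le\inf_{P\in\mathcal P}\mathrm{TV}(G-P).\tag{10}$$

Put $y=\hat v+G-\tilde u-a$, so that $Z-\hat P-\hat v=\zeta-y$. Let $T(x)=\max\{-M,\min\{x,M\}\}$. By continuity there is a constant $y_0$ for which $w=T(y-y_0)$ has mean zero. Then $\langle y,w\rangle=\langle y-y_0,w\rangle\ge\|w\|^2$, and (9) gives
$$\|w\|^2+\lambda[z,\Delta(w-G)]\le\langle\zeta,w\rangle-\lambda[z,\Delta G].\tag{11}$$

It remains to bound the deficit $|\Delta(w-G)|-z\,\Delta(w-G)$ on each link.

Suppose first that $\Delta\tilde u=0$. Then $\Delta y=\Delta\hat v+\Delta G$. Since $T$ is nondecreasing and 1-Lipschitz, $\Delta w=t\Delta y$ for some $t\in[0,1]$. We can take $t=1$ unless $|w|=M$ at an endpoint of the link. Now
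$$\Delta(w-G)=t\,\Delta\hat v-(1-t)\Delta G$$
and $z\Delta\hat v=|\Delta\hat v|$, so the deficit is at most $2(1-t)\Theta$. At most $2d\pi N$ links have an endpoint with $|w|=M$.

If $\Delta\tilde u\ne0$, the deficit is at most $4M/\rho+2\Theta$. By Lemma 1 there are at most $CN\rho\kappa_I$ such links. Altogether,
$$\mathrm{TV}(w-G)-[z,\Delta(w-G)]\le4d\Theta\pi+C\kappa_I(M+\rho\Theta).$$
Combining this with (10) and (11) proves the lemma.

## Appendix E. Proof of Theorem 1

Write $\kappa=\kappa_I$, and let $B$ denote the expression in parentheses in (3). Since $\lambda\le h^{s+1}$,
$$\lambda(1+\kappa)/h\le B,\qquad\lambda(1+\kappa)^2\le2B.\tag{12}$$
Let $P^*\in\mathcal P$ be the Taylor polynomial of $g$ at the center of $I$. The remainder $\tau=g-P^*$ satisfies $|\tau|\le Ch^{s+1}$ and $|\nabla\tau|\le Ch^s$ on $I$.

Put $R=\hat P_I-P^*+a$, with $a$ chosen so that $\langle R,1\rangle=0$, and let $\theta=\sup_I|\nabla R|$. Then
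$$Z-\hat P_I=\tilde u+a-R+\tau+\delta+\xi.$$
Moreover $|\Delta R|\le\theta$, $\mathrm{TV}(R)\le d\theta$ and $\max_b|R_b|\le d\theta h$. It suffices to prove $\theta\le KB$ for a large constant $K$. Suppose instead that $\theta>KB$.

By equivalence of norms on $\mathcal P$ and scaling, $h^{-d}\int_I|R|\ge2c_0\theta h$ for some $c_0\in(0,1]$ depending only on $d$ and $r$. This average differs from $\|R\|_1$ by at most $d\theta\rho$.

Put $\epsilon=c_0^2/16$. Using Lemma 2, choose $K_0$ so large that $\rho\le\lambda$ and, on $\mathcal E$,
$$|\langle\xi,w\rangle|\le\frac{\epsilon\lambda}{2d}\mathrm{TV}(w)\quad\text{whenever }\langle w,1\rangle=0.\tag{13}$$
As $\rho/h\le\lambda^{s/(s+1)}\to0$, we have $\|R\|_1\ge c_0\theta h$ for $n\ge n_0$. By (7), every $w$ of mean zero therefore satisfies
$$c_0\theta h\le\|w\|+hV,\qquad V:=\mathrm{TV}(w-R).\tag{14}$$
We show that Lemma 3 supplies a $w$ violating (14). Below, $C$ does not depend on $K$.

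**Part I ($\theta h^2\ge\lambda$).** Apply Lemma 3 with
$$G=R-\tau,\qquad\zeta=\delta+\xi,\qquad\Theta=2\theta,\qquad M=4\sqrt{d\lambda\theta}.$$
This $\Theta$ is admissible for large $K$, because $|\nabla\tau|\le C\theta/K$. For the same reason,
$$\inf_P\mathrm{TV}(G-P)\le C\theta/K,\qquad V\le\mathrm{TV}(w-G)+C\theta/K.$$
Since $\pi\le\|w\|^2/M^2$, we have $4d\lambda\Theta\pi\le\|w\|^2/2$. By Lemma 1 and (13),
$$\langle\zeta,w\rangle\le C\lambda(1+\kappa)M+\tfrac12\lambda V+\tfrac12\epsilon\lambda\theta.$$
Finally, $(1+\kappa)M\le C\theta/\sqrt K$ by (12), and $\kappa\rho\le\kappa\lambda\le\sqrt\lambda$. Lemma 3 thus yields
$$\tfrac12\|w\|^2+\tfrac12\lambda V\le\lambda\theta\big(\epsilon/2+CK^{-1/2}+C\sqrt\lambda\big)\le\epsilon\lambda\theta$$
for large $K$ and $n_0$. Using $\lambda\le\theta h^2$, we obtain
$$\|w\|+hV\le(\sqrt{2\epsilon}+2\epsilon)\theta h<c_0\theta h,$$
which contradicts (14).

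**Part II ($\theta h^2<\lambda$).** Apply Lemma 3 with
$$G=R,\qquad\zeta=\tau+\delta+\xi,\qquad\Theta=\theta,\qquad M=32d\theta h.$$
Now $\inf_P\mathrm{TV}(G-P)=0$. Where $|w_b|=M$ we have $|w_b-R_b|\ge M/2$. Hence (7) gives $\pi\le2hV/M$, and so $4d\lambda\Theta\pi\le\lambda V/4$. Also,
$$\langle\xi,w\rangle=\langle\xi,w-R\rangle+\langle\xi,R\rangle\le\tfrac14\lambda V+d\nu_I\theta h,$$
$$\langle\tau+\delta,w\rangle\le CM\{h^{s+1}+\lambda(1+\kappa)\}.$$
Since $\rho\Theta\le M$, Lemma 3 and (12) give
$$\|w\|^2+\tfrac12\lambda V\le C\theta h\{h^{s+1}+\nu_I+\lambda(1+\kappa)\}\le C\theta h^2B\le C\theta^2h^2/K.$$
Using $\theta h^2<\lambda$, we get $\|w\|+hV\le C\theta h/\sqrt K$. For large $K$ this contradicts (14).

## Appendix F. Proof of Theorem 2

By (4), $|\hat\gamma|\le\sum_j\varepsilon_j\le C$. We may therefore assume $J^2\lambda\le1$, and the complement of $\mathcal E$ contributes at most $C/n$ to the risk. Put
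$$h_1=n^{-1/(2s+2+d)},\qquad h_2=(J\lambda)^{1/(s+1)},\qquad h_3=(J^2\lambda)^{1/(s+2d)}.$$

Call a window of side $h=2^{-j}$, $1\le j\le j_*$, *bad* if at least one of the following holds:
$$\text{(i) }\nu_I>h^{s+1},\qquad\text{(ii) }\lambda\kappa_I>h^{s+1},\qquad\text{(iii) }\lambda\kappa_I^2>h^s.$$
On $\mathcal E$, Theorem 1 bounds the error in every other window at level $j$ by $\varepsilon_j$.

Initially $|\hat\gamma_0-\nabla g|\le\varepsilon_0$. Projection onto a box containing $\nabla g(x)$ does not increase the error. By induction, $|\hat\gamma_j(x)-\nabla g(x)|\le\varepsilon_j$ as long as none of $I_1(x),\dots,I_j(x)$ is bad. If the first bad window is $I_j(x)$, the final error is at most $\varepsilon_{j-1}+\sum_{i\ge j-1}\varepsilon_i\le C2^{-js}$. For $p<\infty$ it follows that, on $\mathcal E$,
$$\|\hat\gamma-\nabla g\|_{L_p}^p\le C(h_1^{ps}+h_2^{ps})+C\sum_hh^{ps}\operatorname{vol}(\text{bad windows of side }h).\tag{15}$$
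All sums over $h$ are dyadic. We treat the three types in turn, using $\sum_Ih^d\kappa_I\le J$ at each level.

*Type (i).* By Lemma 2, the expected contribution on $\mathcal E$ is at most
$$C\sum_{h\ge h_1}h^{ps}\exp\{-c(h/h_1)^{2s+2+d}\}\le Ch_1^{ps}.$$

*Type (ii).* These windows have total volume at most $\min\{1,(h_2/h)^{s+1}\}$. Since $\kappa_I\le Jh^{-d}$, they exist only for $h<h_2':=(J\lambda)^{1/(s+1+d)}$. Note that
$$h_2'\le(J\lambda)^{1/(s+2d)}\le h_3.$$
If $ps<s+1$, their contribution is at most $Ch_2^{ps}$. If $ps>s+1$, it is at most $C(h_2')^{ps+d}\le Ch_3^{ps+d}$. If $ps=s+1$, it is at most
$$CJ\lambda\log\frac{e}{J\lambda}\le C(J\lambda)^{\frac{s+1+d}{s+2d}}\le Ch_3^{ps+d},$$
where the first inequality uses $d\ge2$.

*Type (iii).* These windows have total volume at most $J\sqrt\lambda\,h^{-s/2}$ and exist only for $h<h_3$. Their contribution is at most
$$CJ\sqrt\lambda\,h_3^{ps-s/2}=Ch_3^{ps+d}.$$

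By (15) and Jensen's inequality, the risk is at most $C(h_1^s+h_2^s+h_3^{s+d/p})$, as claimed.

Now let $p=\infty$. Lemma 2 and a union bound show that, outside a further event of probability $1/n$, all windows of type (i) have
$$h\le C(\log n/n)^{1/(2s+2+d)}\le Ch_3.$$
The last step uses $\lambda\ge c\varrho$ and $d(s+2d)\ge2s+2+d$. All bad windows then have side at most $Ch_3$, so the error is everywhere at most $C(h_1^s+h_2^s+h_3^s)$.

## Appendix G. Proof of Proposition 2

**Part I (the heights).** Put $A=L/(8d)$ and $K=\lceil K_1\log n\rceil$, with $K_1\ge3$ fixed below. Bernstein's inequality states that $|P'(0)|\le(K/A)\sup_{[-A,A]}|P|$ for univariate polynomials of degree at most $K$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\eta$ on $[-A,A]$ of total variation $\|\eta\|\le K/A$ with
$$\int a^j\,\eta(da)=1\{j=1\},\qquad0\le j\le K.$$

Let $\varphi$ be the $N(0,\sigma^2I_n)$ density. For $v\in\mathbb R^n$ define
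$$\Psi_v(y)=\int\varphi(y-av)\,\eta(da)+v\cdot\nabla\varphi(y).$$
Clearly $\Psi_0=0$. For $v\ne0$ put $t=\|v\|_2/\sigma$ and $z=y\cdot v/(\sigma\|v\|_2)$. Then
$$\frac{\varphi(y-av)}{\varphi(y)}=\sum_{j\ge0}\frac{(at)^j}{j!}\mathrm{He}_j(z),\qquad\frac{v\cdot\nabla\varphi(y)}{\varphi(y)}=-t\,\mathrm{He}_1(z),$$
where the Hermite polynomials are orthogonal under the standard normal law, with squared norms $j!$. All terms with $j\le K$ cancel in $\Psi_v/\varphi$. If $A^2t^2\le K/(4e)$, the Cauchy–Schwarz inequality and $j!\ge(j/e)^j$ give
$$\int|\Psi_v|\le\frac KA\Big(\sum_{j>K}\frac{(At)^{2j}}{j!}\Big)^{1/2}\le\frac KA2^{-K}.\tag{16}$$

**Part II (two priors).** A *grain* is a pair $\Gamma=(Q,y)$ with $y\in Q+S$. It occupies the box $S_\Gamma=Q\cap(y+S)$. Define a signed measure on grains by
$$\beta(\{Q\}\times dy)=\varrho^{-d}\{g_0(y)-a_Q\}\,dy.$$
Since $\ell\ge\varrho$, we have $\|\beta\|\le2^d\omega H^d\varrho^{-d}$. By (5),
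$$D:=g-\sum_Qa_Q1_Q=\int1_{S_\Gamma}\,\beta(d\Gamma)\quad\text{on }\Omega.\tag{17}$$

Let $\beta\otimes\eta=\Pi_+-\Pi_-$ be the Jordan decomposition. For $0\le t\le1$, draw a Poisson process of pairs $(\Gamma,a)$ with intensity $(1-t)\Pi_++t\Pi_-$, independently of the design and the errors. Put
$$U_t=\sum_{(\Gamma,a)}a1_{S_\Gamma},\qquad m_t=tD+U_t.$$
The priors are the laws of $m_0$ and $m_1$. Their targets are $0$ and $\nabla g$, respectively.

We check that each prior gives mass at least $4/5$ to $\mathcal M(s,J)$. Each grain has boundary area at most $2d\varrho^{d-1}$. The expected total area is therefore at most
$$2d\varrho^{d-1}\|\beta\|\|\eta\|\le C\omega H^d/\lambda_-\le Cc_1J.$$
For small $c_1$, Markov's inequality shows that this area exceeds $J/2$ with probability at most $1/10$. The boundaries of the cubes $Q$ add at most $J/2$.

Next, cover $\Omega$ by at most $(2/\varrho)^d$ grid cubes of side $\varrho$. The number of grains meeting a given grid cube is Poisson with mean at most $C\omega K\le C\varrho^{1/2}\log n$. The probability that some grid cube meets $4d$ or more grains is at most
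$$(2/\varrho)^d(C\varrho^{1/2}\log n)^{4d}\to0.$$
Otherwise $|U_t|\le4dA=L/2$, so the piecewise constant parts of $m_0$ and $m_1$ are bounded by $L$. This proves the claim about the priors.

**Part III (the mixtures are close).** By Chernoff's bound, with probability tending to one every grid cube contains at most $6\log n$ design points. Fix such a design, and put $v_\Gamma=(1_{S_\Gamma}(X_i))_{i\le n}$. Then $\|v_\Gamma\|_2^2\le6\cdot2^d\log n$. Choose $K_1$, depending only on $d,L,\sigma$, so that (16) applies to every $v_\Gamma$.

Use bold letters for vectors of values at the design points. The conditional density of the responses is $p_t(y)=\mathbf E\varphi(y-\mathbf m_t)$. The law of $\mathbf U_t$ is compound Poisson. It is the convolution exponential of a finite signed measure that is affine in $t$, so it can be differentiated term by term in total variation. The map $t\mapsto\varphi(\cdot-t\mathbf D)$ is continuously differentiable in $L_1$. The product rule gives, in $L_1$,
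$$\partial_tp_t(y)=-\mathbf E[\mathbf D\cdot\nabla\varphi(y-\mathbf m_t)]-\iint\mathbf E[\varphi(y-\mathbf m_t-av_\Gamma)-\varphi(y-\mathbf m_t)]\,\eta(da)\beta(d\Gamma).$$
By (17) and $\int d\eta=0$, the right side equals $-\int\mathbf E\Psi_{v_\Gamma}(y-\mathbf m_t)\,\beta(d\Gamma)$. Hence (16) yields
$$\int|p_1-p_0|\le\|\beta\|\frac KA2^{-K}\le CnK2^{-K}\to0.$$
The design has the same law under both priors. For $n\ge n_0$, the two joint laws of the data are thus within $1/10$ in total variation.

**Part IV (testing).** Suppose an estimator $\hat\gamma$ has maximal risk $R$, and put $q=\|\nabla g\|_{L_p}$. We may assume $q>0$. Decide in favor of $m_1$ when $\|\hat\gamma\|_{L_p}\ge q/2$. By Markov's inequality and Part II, each error probability is at most $2R/q+1/5$. By Part III, their sum is at least $9/10$. Therefore $R\ge q/8$.

## Appendix H. Proof of Theorem 3

The class contains $\mathcal G(s)$. For the uniform design and Gaussian errors, the minimax $L_1$ risk for a first partial derivative over this Hölder ball is at least $cn^{-s/(2s+2+d)}$ (Stone, 1982). This gives the first term for every $p\ge1$.

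For the other terms we may assume $J^2\lambda_-\le1$. Indeed, the classes increase with $J$, and $\Phi_n(\lambda_-)=1$ already at $J=\lambda_-^{-1/2}$. Below, $c_2$ is a sufficiently small constant. Note that the averaging in (5) preserves Hölder bounds.

*Second term.* Let $h=(J\lambda_-)^{1/(s+1)}\le1$ and
$$g_0(x)=c_2h^{s+1}\sin(x_1/h).$$
Then $g\in\mathcal G(s)$. Since $\varrho/h\to0$, $g$ equals $g_0$ times a factor tending to one, so $\|\nabla g\|_{L_p}\ge ch^s$.

Take $H=\ell=1$ and $a_Q=0$, so there are no cube boundaries within $\Omega$. The choice $\omega=c_2J\lambda_-\le\lambda_-^{1/2}$ satisfies both conditions on $\omega$ in Proposition 2. We obtain the lower bound $c(J\lambda_-)^{s/(s+1)}$.

*Third term.* Put
$$H=\frac{(J^2\lambda_-)^{1/(s+2d)}}{8d},\qquad k=\Big\lfloor\frac{JH^{1-d}}{4d}\Big\rfloor\ge2,\qquad\ell=\frac Hk\asymp\frac{H^d}{J}.$$
The $k^d$ cubes have total boundary area at most $2dkH^{d-1}\le J/2$. Moreover $\ell^2\asymp\lambda_-H^{-s}\ge\lambda_-$, so $\varrho/\ell\to0$.

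Fix a nonzero infinitely differentiable $\psi$ supported in $[1/4,3/4]^d$, and let
$$g_0(x)=c_2H^{s+1}\psi(x/H).$$
Since $\varrho/H\to0$, the function $g\in\mathcal G(s)$ is supported in $W$, and $\|\nabla g\|_{L_p}\ge cH^{s+d/p}$.

Let $a_Q$ be the value of $g_0$ at the center of $Q$. We can take $\omega=Cc_2H^s\ell$, and then
$$\omega\le Cc_2\lambda_-^{1/2},\qquad\omega H^d\le Cc_2H^{s+2d}/J\le Cc_2J\lambda_-.$$
For small $c_2$, Proposition 2 gives the lower bound $c(J^2\lambda_-)^{(s+d/p)/(s+2d)}$.

All the limits used here are uniform in $J$. The largest of the three lower bounds is at least a third of their sum, which proves the theorem.

## Appendix I. Proof of Corollary 2

The lower bound for $m$ is a standard empty-cell argument. Let $t=1/\lceil n^{1/d}\rceil$, and choose $\lfloor t^{1-d}/(2d)\rfloor$ disjoint cubes of side $t$. Their union $F$ has volume of order $n^{-1/d}$. Let $m$ equal $0$ or $L$ on each cube, independently and with equal probabilities, and zero elsewhere. Then $m\in\mathcal M(s,1)$.

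Under the uniform design each cube is empty with probability at least $1/4$. Hence every estimator satisfies $\mathbf E\int_F|\hat m-m|\ge L\operatorname{vol}(F)/8$ under this prior. Hölder's inequality gives
$$\mathbf E\|\hat m-m\|_{L_p}\ge L\operatorname{vol}(F)^{1/p}/8.$$

For $p=2$ and $s>d$, each of the three entries in Corollary 1 exceeds $1/(2d)$. For $p=\infty$, the third entry is the smallest. The two consequences follow.

## Appendix J. Proof of Proposition 3

By Theorem 2, the two minimax risks are at most $Cn^{-1/10}\log n$ and $Cn^{-3/28}\log n$, respectively, and $3/28>1/10$.

For the lower bound, let $J=n^{1/8}$, $H=n^{-3/32}$ and $g(x)=c_2H^2\psi(x/H)$, with $\psi$ as in Appendix H. Divide $[0,H)^2$ into $k^2$ equal squares, where $k=\lfloor J/(4H)\rfloor$. Let $u$ equal the central value of $g$ on each square, and zero elsewhere. Then $g\in\mathcal M(1,1)$ and $u\in\mathcal M(3,J)$. Their targets differ by at least $cH$ in $L_\infty$, while
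$$\int(g-u)^2\le Cc_2^2H^8/J^2=Cc_2^2/n.$$

For the uniform design and Gaussian errors, the Kullback–Leibler divergence between the two samples is $n\int(g-u)^2/(2\sigma^2)$. For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/4$. The test in Part IV of Appendix G then shows that one of the two risks is at least $cH=cn^{-3/32}$.
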